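# Steering Flexible Loads with a Single Stochastic Price: Tracking through Rare Critical Peaks and Synchronization under Short-Memory Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible loads that minimize their costs against a common price tend to consume at the same time. The usual remedies make the tariff nonlinear, send different prices to different loads, or control the loads directly.

In this paper, we show that one linear broadcast price can reproduce direct control, up to a granularity error and a small failure probability. The loads are risk-neutral price takers with rate limits and hard deadlines, and they know the law of the price. Given the fleet, any feasible aggregate profile over $T$ slots and any $0<\varepsilon\le 1/(4T)$, we compute in polynomial time a price schedule that is replaced, with probability at most $\varepsilon$, by a critical peak of random notice and length. Until that happens, every load strictly prefers its action, with a margin of $\varepsilon/(8T^3)$ of the price range. Meanwhile, the aggregate misses the target by at most the largest total rate of loads that depart in the same slot. Targets that react to public random events can be tracked with a larger expected error. For integer demands, we also characterize exactly the schedules that prices can strictly induce.

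We further prove two limits for integer demands. Under bounded prices with short memory and inverse-polynomial margins, loads that consume for long enough in a common interval synchronize. For some fleets, no bounded price process can, with probability one, both keep such a margin and avoid a slot in which all loads draw full power.

## 1. Introduction

The simplest use of the communication layer of a smart grid is to broadcast a price. A broadcast price needs no return channel, treats all consumers alike and leaves each of them in charge of its own device. Whether it can also coordinate them is a basic question for electric vehicles and other loads that need a given amount of energy by a deadline.

Kefayati and Baldick (2014) derived a multi-threshold policy for one such load that buys energy and sells Ancillary Services (AS) at stochastic prices. They proposed it as a building block for coordinated energy delivery to a group of loads. They also warned, on the basis of simulations, that price-responsive loads may produce very high peak-to-average ratios. For a deterministic price the reason is clear: all loads rank the slots in the same way. A flat price does not help, because it leaves the loads indifferent between spreading out and consuming together.

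This difficulty has shaped much of the literature. Callaway and Hiskens (2011) argue for direct control rather than price response. Mohsenian-Rad and Leon-Garcia (2010) add inclining block rates, while Ma et al. (2013) and Gan et al. (2013) add quadratic penalties within iterative protocols. Papadaskalopoulos and Strbac (2016) and Dalkilic et al. (2018) use nonlinear charges or individually randomized prices. In recent simulations, Hein et al. (2026) find that a time-variable grid fee moves the synchronized peak without removing it, and Hirth (2026) finds that wholesale price feedback reduces the peak.

The closest positive results for a common price need conditions on the population. De Paola et al. (2015) characterize when a deterministic broadcast price gives an equilibrium, by comparing the appliances with the valley of the inflexible demand. Mehrabi et al. (2024) show that prices asymptotically match direct control, under regularity conditions that make each consumer's response unique. Hsu et al. (2016) bound the over-demand at minimal Walrasian prices when valuations are generic. Jeon et al. (2026) give a pricing rule that is asymptotically optimal in light traffic. A deadline-constrained load values all of its slots equally, so uniqueness and genericity fail at the flat prices that a filled valley requires.

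In this paper, we show that the missing strictness can be supplied by uncertainty in the common price itself. Every load runs the single-load threshold policy, with no penalty term and no individual signal. A small risk of a critical peak then steers the fleet to any feasible profile, to within one group of loads with a common departure. We extend this to causal direct-control policies. We also show that, for integer demands, prices can strictly induce exactly the schedules that obey the priority rule of Xu et al. (2016). Conversely, we prove that the warning of Kefayati and Baldick holds for bounded short-memory prices when demands are long and margins are not too small, and that the failure probability cannot in general be removed.

The use of unlikely events to create strict incentives recalls virtual implementation (Abreu and Sen, 1991). Here, however, the loads send no messages and the only instrument is one linear price. Our margins are small, so the results determine what pricing can do in this model and are not a tariff proposal.

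Section 2 gives the model. Section 3 presents the tracking results and Section 4 the limits. Section 5 works out two examples and Section 6 concludes. The proofs are in the appendices.

## 2. System Model

Time is divided into slots $t=0,\dots,T-1$, with $T\ge2$. The public information $\mathcal F_t$ at the start of slot $t$ includes an energy price $\pi^e_t$ and a reserve price $\pi^r_t$. All loads see the same prices, know their law and minimize their expected costs.

Load $i$ is present in the slots $A_i\le t<D_i$, where $D_i\le T$. It has rate limit $u_i>0$ and must receive energy $u_id_i$, where $0\le d_i\le D_i-A_i$. While present, it draws $u_ie_{i,t}$, with $e_{i,t}\in[0,1]$ adapted to $\mathcal F_t$. Its remaining demand satisfies

$$d_{i,A_i}=d_i,\qquad d_{i,t+1}=d_{i,t}-e_{i,t},\qquad d_{i,D_i}=0. \tag{1}$$

Its *laxity* is $\lambda_{i,t}=D_i-t-d_{i,t}$. It is *on* if $e_{i,t}=1$ and *off* if $e_{i,t}=0$.

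As in Kefayati and Baldick (2014), a load may offer reserve up to its consumption, no capacity is reserved, and deployments balance within each slot. The load therefore offers all of its consumption when $\pi^r_t>0$, and it pays the effective price $\pi_t=\pi^e_t-(\pi^r_t)^+$. We assume that this price is bounded and normalize it to $[0,1]$. The hard deadline is then equivalent to their terminal penalty with slope above one.

The aggregate consumption is $X_t=\sum_iu_ie_{i,t}$ and the total rate is $U=\sum_iu_i$. A *cohort* is the set of loads with a given departure $D$, and $U_c$ is the largest total rate of a cohort. A profile is *feasible* if it is the aggregate of schedules that satisfy (1).

We use the single-load policy in the following form, whose recursion goes back to sequential stochastic assignment (Derman et al., 1972; Kennedy, 1986). For a list $m$ and a number $p$, let $(m\oplus p)(k)$ be the $k$th smallest among $p$ and the entries of $m$. Throughout, $N=D-t-1$ is the number of slots that remain after slot $t$.

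**Lemma 1.** *Let $m^D_{D-1}$ be the empty list, and define thresholds by*

$$m^D_t(k)=\mathbb E\big[(m^D_{t+1}\oplus\pi_{t+1})(k)\,\big|\,\mathcal F_t\big],\qquad 1\le k\le N. \tag{2}$$

*For a load with departure $D$, the optimal expected cost of the demand left after slot $t$ is convex, with slope $m^D_t(k)$ on $[k-1,k]$. An optimal policy is*

$$e_t=\min\{1,(d_t-\rho^D_t)^+\},\qquad \rho^D_t=\#\{k: m^D_t(k)<\pi_t\}. \tag{3}$$

We say that slot $t$ has *margin* $\delta$ if $|\pi_t-m^D_t(k)|\ge\delta$ for all $D$ and $k$. If $\delta>0$, then (3) is the only optimal action, and a deviation costs at least $\delta$ per unit of energy. A price process is *$(\varepsilon,\delta)$-decisive* if, with probability at least $1-\varepsilon$, all slots have margin $\delta$. Loads follow (3) throughout.

A *critical-peak tariff* posts prices $p_0,\dots,p_{T-1}$ and the probabilities of certain *calls*, of which at most one occurs. A call $(a,b)$ made after slot $t$ has notice $a\in\{0,\dots,T-1\}$ and length $b\in\{1,\dots,T\}$. It cancels the posted prices. The price becomes $1$ in slots $t+a+1,\dots,t+a+b$ and $0$ in all other remaining slots. The tariff is thus driven by a Markov chain with $O(T^2)$ states.

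## 3. Tracking a Load Profile with a Single Broadcast Price

We first state the main result and describe the construction. We then treat targets that react to random events, and finally individual schedules.

**Theorem 1.** *Consider a known fleet, a feasible profile $x\in\mathbb R^T$ and $0<\varepsilon\le1/(4T)$. Let $\pi^*\in[0,\frac12]^T$ be any price vector under which $x$ is a cheapest feasible profile; a constant vector always qualifies. There is a critical-peak tariff with the following properties.*

*(a) The probability of a call is at most $\varepsilon$, and $|p_t-\pi^*_t|\le2\varepsilon T$ for all $t$.*

*(b) As long as no call has been made, every slot has margin $\varepsilon/(8T^3)$.*

*(c) In every such slot, $|X_t-x_t|\le U_c$.*

*For rational data, the tariff can be computed in polynomial time.*

Appendix A contains the proof.

The theorem allows arbitrary windows, demands and rates, and its margin does not depend on the number of loads. If the total rate is spread evenly over $W$ departure times, the error is at most $U/W$. Since $\pi^*$ may be a competitive price for $x$, the tariff can stay close to marginal cost pricing while removing its ties. With any positive reserve price and $\pi^e_t=\pi_t+\pi^r_t$, the fleet also offers the reserve $X_t$. This is within $U_c$ of the most that direct control could offer along $x$.

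The constant in (c) is sharp. Identical loads with demand one that are present in all $T$ slots have $X_t\in\{0,U\}$ under any price. They therefore miss the flat profile by $(1-1/T)U_c$.

The construction rests on one identity. After a call $(a,b)$, the $k$th cheapest of the remaining $N$ slots costs

$$\mathbf 1\{a<k,\ b>N-k\}. \tag{4}$$

A lottery over calls therefore adds a two-dimensional distribution function to the thresholds, with remaining demand and laxity as its arguments. Near the uniform lottery, the entries of this function can be adjusted one at a time. An anonymous price can thus give a separate incentive to each state that a load may be in.

The tariff is computed in four steps.

1. Make all calls equally likely. Each load then faces a convex cost for carrying demand forward.
2. Solve a linear program for posted prices under which $x$ is an optimal, possibly tied, response.
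3. Round this response so that loads in the same state act alike, losing at most one cohort in each slot.
4. Adjust the call probabilities so that each tie breaks as required. The effect of each adjustment on earlier thresholds is cancelled one slot earlier, which keeps the margin polynomial.

The thresholds do not depend on which loads are present, so the operator needs only a statistical forecast of the fleet. Suppose that $n$ loads with rates at most one are drawn independently from a known law on finitely many types. Apply Theorem 1 to the mean fleet and a profile that is feasible for it. By Hoeffding's inequality, sampling adds at most $\sqrt{(n/2)\ln(2T/\varepsilon)}$ to the error in all slots, except with a further probability $\varepsilon$.

In coordinated energy delivery, the desired consumption also reacts to wholesale prices, wind and arrivals. Let these be described by a finite public scenario tree that consumption does not affect. Posted prices and call probabilities may now depend on the current node, and $U$ and $U_c$ denote maxima over scenarios.

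**Theorem 2.** *Let $x$ be the aggregate of any feasible direct-control policy adapted to the scenario tree, and let $0<\varepsilon\le\frac12$. There is a lottery over critical-peak tariffs, drawn and announced before slot $0$, such that a call has probability at most $\varepsilon$, every slot has margin $\varepsilon/(8T^3)$ until a call is made, and*

$$\frac1T\sum_t\mathbb E|X_t-x_t|\le5\varepsilon U+\tfrac12\sqrt{UU_c}.$$

Appendix B contains the proof.

Wholesale cost, reserve revenue and a linear overload penalty are all Lipschitz in the aggregate. Theorem 2 therefore decentralizes the optimal coordinated policy for such an objective, with a loss of order $\varepsilon+\sqrt{U_c/U}$ per slot and unit of rate. It does not make that policy easier to compute.

The next theorem determines which individual schedules are within reach of a price.

**Theorem 3.** *Consider a known fleet with integer demands and a feasible on/off schedule for each load. The following are equivalent.*

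*(a) Under some price process, with positive probability, all slots have positive margins and the loads follow these schedules.*

*(b) Whenever load $i$ is on in slot $t$, so is every present load $j$ with $d_{j,t}\ge d_{i,t}$ and $\lambda_{j,t}\le\lambda_{i,t}$.*

*(c) For every $\varepsilon\in(0,1)$, the event in (a) has probability at least $1-\varepsilon$ under some critical-peak tariff.*

Appendix C contains the proof.

Condition (b) is the Less Laxity and Longer remaining Processing time rule, with equal treatment of loads in equal states. Xu et al. (2016) showed that a central scheduler loses nothing by following this priority. Theorem 3 shows that, together with equal treatment, it is the only restriction that a common price imposes. Unlike those of Theorems 1 and 2, the margins in (c) may be exponentially small.

## 4. Synchronization and the Limits of a Broadcast Price

The tariffs of Section 3 have long memory, since a call affects all later slots, and they give no guarantee after a call. We now show that neither feature can be dropped at polynomial margins.

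Suppose that $\mathcal F_t$ is generated by a Markov chain $\theta_t$, not necessarily homogeneous, and that $\pi_t$ is a function of $t$ and $\theta_t$. The prices have *memory* $\tau$ if, for every $t<T-\tau$, the laws of $\theta_{t+\tau}$ given any two values of $\theta_t$ are within total variation distance $\frac12$. Independent prices have memory one.

**Theorem 4.** *Consider a known fleet with integer demands and $(\varepsilon,\delta)$-decisive prices with memory $\tau$, where $0<\delta<1$. Let $I$ be an interval of $L\ge\tau$ slots and let $k\in\{1,\dots,L\}$. Let $U_k(I)$ be the total rate of the loads that are present throughout $I$ and are on in at least $k$ of its slots. Then*

$$\mathbb E\max_{t\in I}X_t\ \ge\ \mathbb E\,U_k(I)-U\left(\varepsilon+\frac{9\sqrt{\tau L\ln(1/\delta)}}{k}\right).$$

Appendix D contains the proof.

When $\varepsilon$ is small and $k$ is much larger than $\sqrt{\tau L\ln(1/\delta)}$, the loads cannot take turns, even if $I$ has ample room for them to do so. Independent prices with densities bounded by $f$ are automatically $(\varepsilon,\varepsilon/(fT^3))$-decisive, because each slot has at most $T^2/2$ thresholds and these are deterministic. The margin of Theorem 1 is thus of the same order as this guarantee for ordinary price noise.

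For the second limit, define the *staggered fleet* to consist of $n\ge2$ loads of unit rate. All arrive at time $0$ with the same integer demand $d\le L$, and their departures are $L,L+1,\dots,L+n-1=T$. Each cohort is a single load.

**Theorem 5.** *Let $0<\delta<1$ and $K=\lceil3n^6\ln(n/\delta)\rceil$. For the staggered fleet and every price process with values in $[0,1]$,*

$$\mathbb P\{\text{all slots have margin }\delta\text{, and }X_t<n\text{ for all }t\}\le(1-\delta/2)^{\lfloor d/K\rfloor}.$$

Appendix E contains the proof.

In particular, success with probability $1-\varepsilon\ge\frac12$ requires $\delta\lfloor d/K\rfloor\le4\varepsilon$. Whenever $d\ge K$, the margin is at most linear in the failure probability, as it is in Theorem 1.

## 5. Numerical Examples

The mechanism is visible with two unit-rate loads that arrive at time $0$. Load 1 has demand one and departure $2$. Load 2 has demand two and departure $4$. The profile $(1,1,1,0)$ requires them to make opposite choices between slots $0$ and $1$, which no deterministic price can make strictly optimal.

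Post the prices $(0.32,0.3,0.1,0.5)$, and make the call $(0,1)$ after slot $0$ with probability $0.1$. In slot $0$, the threshold of load 1 is $0.9\cdot0.3+0.1=0.37$, so it consumes. The relevant threshold of load 2 is $0.9\cdot0.3=0.27$, so it waits. If there is no call, load 2 consumes in slots $1$ and $2$. The profile is met with probability $0.9$ and margin $0.05$.

For a larger comparison, take the staggered fleet with $d\ge n$ and $L=nd$. Direct control can run each load at rate $1/n$ in the first $L$ slots. Under any policy, each load consumes at least $d-n+1$ in those slots. This gives the following peaks, for $\varepsilon\le1/(4T)$.

| Signal | Peak of the aggregate |
|---|---|
| Direct control | at most $1$ |
| Deterministic price with positive margins | $n$ |
| $(\varepsilon,\delta)$-decisive price with memory $\tau\le L$ | at least $n\big(1-\varepsilon-\frac{9\sqrt{\tau nd\ln(1/\delta)}}{d-n+1}\big)$ in expectation |
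| Tariff of Theorem 1 | at most $2$, with probability at least $1-\varepsilon$ |

The second row holds because, by (C2) below, the sets of slots $t<L$ in which the loads are on are nested. Now fix $n$ and $\tau$, take $\varepsilon=1/(4T)$ and $\delta=\varepsilon/(8T^3)$, and let $d$ grow. The third row tends to $n$. At the same margin, the law of the price thus decides whether the peak is at most $2$ or essentially the whole fleet.

## 6. Conclusion

We have shown that synchronization is not inherent in broadcasting one linear price to flexible loads. Rare critical peaks let the single-load threshold policy reproduce any feasible profile to within one cohort. At polynomial margins, this requires in general both long memory in the price and a positive probability of failure.

The construction relies on risk-neutral loads that know the call probabilities accurately, and its error is small only when departures are spread over many slots. The best dependence of the margin on $T$ remains open. We also do not know whether $\sqrt{UU_c}$ in Theorem 2 can be replaced by $O(U_c)$, and we have not treated AS provision with capacity reservation.

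## Appendix A. Proof of Theorem 1

We first prove Lemma 1 and five further lemmas.

*Proof of Lemma 1.* Relax the problem by allowing any real remaining demand and charging $y^+$ for a demand $y$ left at departure. Let $V^D_t(y)$ be the optimal expected cost of having $y$ left after slot $t$. Then $V^D_{D-1}(y)=y^+$ and

$$V^D_{t-1}(y)=\mathbb E\Big[\min_{0\le e\le1}\{\pi_te+V^D_t(y-e)\}\,\Big|\,\mathcal F_{t-1}\Big]. \tag{A1}$$

Suppose that $V^D_t$ is convex, vanishes for $y\le0$, has slope $m^D_t(k)$ on $[k-1,k]$ for $1\le k\le N$, and has slope $1$ beyond $N$. The minimization inserts a piece of length one and slope $\pi_t\in[0,1]$ at its place in the sorted order. This gives (2) by induction.

The function $V^D_t(y)-\pi_ty$ is minimized at $\rho^D_t$, so (3) attains the minimum. This policy maps demands in $[0,N+1]$ into $[0,N]$. It therefore meets the deadline and is also optimal for the original problem. ∎

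Lemmas 2–5 are stated on a finite scenario tree with filtration $\mathcal G_t$, in which every node has positive probability. For Theorem 1 the tree is a path. A load exists only in the subtree of the node at which it arrives, and its schedule is a vector indexed by nodes.

**Lemma 2.** *Replace a load of rate $u$ and demand $k+f$, where $k$ is an integer and $0<f<1$, by two loads with the same window, rates $(1-f)u$ and $fu$, and demands $k$ and $k+1$. This changes neither the feasible aggregates nor the aggregate under (3).*

*Proof.* Let $d_t$ be a feasible trajectory and let $\xi$ be uniform on $[0,1)$. Then

$$d^\xi_t=\lfloor d_t+\xi\rfloor \tag{A2}$$

is an adapted on/off trajectory that ends at zero and has mean $d_t$. Averaging it over $\xi<1-f$ and over $\xi\ge1-f$ gives schedules for the two new loads. Conversely, the weighted average of two such schedules is feasible for the original load.

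The rule (3) is affine between consecutive integers, and it takes consecutive integer demands to equal or consecutive ones. The second claim follows by induction on $t$. ∎

We assume from now on that demands are integers.

We describe a tariff by $\mathcal G_t$-measurable weights $w_t\ge0$ and, for $t\le T-2$, $q_t(a,b)\ge0$. Put

$$\sigma_t=1-\sum_{s<t}\sum_{a,b}q_s(a,b),\qquad \varphi_t(k,\ell)=\sum_{a<k}\sum_{b>\ell}q_t(a,b).$$

We require $\sigma_t>0$ and $w_t\le\sigma_t$. The posted price is $p_t=w_t/\sigma_t$. If no call has yet occurred, the call $(a,b)$ is made after slot $t$ with conditional probability $q_t(a,b)/\sigma_t$, independently of the future of the tree.

**Lemma 3.** *Until a call is made, the scaled thresholds $M^D_t=\sigma_tm^D_t$ are determined by*

$$M^D_t(k)=\mathbb E\big[(M^D_{t+1}\oplus w_{t+1})(k)\,\big|\,\mathcal G_t\big]+\varphi_t(k,N-k). \tag{A3}$$

*Proof.* After a call the prices are deterministic, so (2) sorts them. The number of zero prices in the next $N$ slots is $\max\{\min(N,a),N-b\}$. For $k\le N$, this is less than $k$ exactly when $a<k$ and $b>N-k$, which proves (4).

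No call occurs after slot $t$ with conditional probability $\sigma_{t+1}/\sigma_t$. Substitute these cases into (2) and multiply by $\sigma_t$. Since $\sigma_{t+1}$ is $\mathcal G_t$-measurable and $\oplus$ is positively homogeneous, we obtain (A3). ∎

Let $\gamma=\varepsilon/T^3$. The *uniform lottery* is $q_t\equiv\gamma$. It has $\sigma_t=1-t\varepsilon/T$ and $\varphi_t(k,\ell)=\gamma k(T-\ell)$.

**Lemma 4.** *Let $0\le w_t\le1-\varepsilon$, and let $M$ be the scaled thresholds under the uniform lottery. Let $s^D_t(k)\in\{-1,1\}$ be adapted signs with $s^D_t(k)\,(M^D_t(k)-w_t)\ge0$. There is a tariff with the same $w$ and $\sigma$ whose scaled thresholds are $\tilde M=M+\gamma s/8$. It has margin $\gamma/8$ until a call is made.*

*Proof.* For $k\ge1$, $\ell\ge0$ and $D=t+1+k+\ell\le T$, set

$$g_t(k,\ell)=\frac\gamma8s^D_t(k)-\mathbb E\big[(\tilde M^D_{t+1}\oplus w_{t+1})(k)-(M^D_{t+1}\oplus w_{t+1})(k)\,\big|\,\mathcal G_t\big].$$

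Set $g_t=0$ elsewhere on $\{0,\dots,T\}^2$. Order statistics are 1-Lipschitz in the maximum norm, so $|g_t|\le\gamma/4$. Hence

$$\tilde q_t(a,b)=\gamma+g_t(a+1,b-1)-g_t(a,b-1)-g_t(a+1,b)+g_t(a,b)\ \ge0.$$

Since $g_t(0,\cdot)=g_t(\cdot,T)=0$, the sums telescope to $\tilde\varphi_t=\varphi_t+g_t$. The total weight $\tilde\varphi_t(T,0)$ is unchanged, because $g_t(T,0)=0$.

By the definition of $g_t$, the array $\tilde M$ satisfies (A3) with $\tilde\varphi$. It is therefore the array of scaled thresholds of the new tariff. Finally, $|\tilde M^D_t(k)-w_t|\ge\gamma/8$ and $\sigma_t\le1$. ∎

Let $\Phi_N$ be the convex function on $[0,N]$ with $\Phi_N(0)=0$ and slope $\gamma k(T-N+k)$ on $[k-1,k]$. Its slopes lie in $[0,\varepsilon/T]$. For a feasible schedule of load $i$, define

$$J_i(e;w)=\mathbb E\sum_{t=A_i}^{D_i-1}\big[w_te_t+\Phi_{D_i-t-1}(d_{t+1})\big].$$

Consider the cost-to-go of $J_i$ after slot $t$, including that slot's $\Phi$ term. By the insertion argument of Lemma 1, its slopes satisfy (A3) for the uniform lottery, so they equal $M^{D_i}_t(k)$.

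Let $P_i(w)$ be the polytope of minimizers of $J_i(\cdot;w)$. For each cohort, form the Minkowski sum

$$Q_D(w)=\sum_{i:D_i=D}u_iP_i(w).$$

**Lemma 5.** *Let $0\le w_t\le1-\varepsilon$, and let $v_D$ be a vertex of $Q_D(w)$ for each $D$. There is a tariff with weights $w$ and $\sigma_t=1-t\varepsilon/T$ under which, until a call is made, the margin is $\gamma/8$ and the aggregate is $\sum_Dv_D$.*

*Proof.* The rounding (A2) preserves the mean of a schedule. It also preserves the mean of $J_i$, because $\Phi_N$ is affine between integers. Thus every point of $P_i$ is an average of on/off points of $P_i$, and the vertices of $P_i$ are on/off. Write $v_D=\sum u_ie_i$ with each $e_i$ a vertex of $P_i$.

Suppose that two loads $i,j$ of this cohort have the same remaining demand at some node but act differently there. Their continuations from that node are optimal for the same subproblem. Let $z\ne0$ be the continuation of $j$ minus that of $i$. Then $e_i+z\in P_i$ and $e_j-z\in P_j$. Hence both $v_D+u_iz$ and $v_D-u_jz$ lie in $Q_D$, which is impossible for a vertex.

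For $1\le k\le N$, we may therefore set $s^D_t(k)=1$ if the loads of cohort $D$ with $k$ units left are on at the node, and $s^D_t(k)=-1$ if they are off. Optimality gives $s^D_t(k)(M^D_t(k)-w_t)\ge0$. If there is no such load, choose any sign that satisfies this inequality.

Apply Lemma 4. Under the resulting tariff, a load with $1\le k\le N$ units left is on exactly when its sign is $1$. The actions for $k=0$ and $k=N+1$ are forced. By induction on $t$, every load follows $e_i$ until a call is made. ∎

The next lemma uses iterative rounding in the manner of Beck and Fiala (1981) and Lenstra et al. (1990).

**Lemma 6.** *Suppose that the tree is a path and $x\in\sum_DQ_D(w)$. There are vertices $v_D$ of $Q_D(w)$ with $|\sum_Dv_{D,t}-x_t|\le U_c$ for all $t$.*

*Proof.* Each convex term of $J_i$ is affine on the set of minimizers. Hence $P_i$ is a face of a polytope defined by bounds on the $e_t$ and on their partial sums. The direction space of a face of $P_i$ is obtained by setting some coordinates and some partial sums, including the total, to zero. It is therefore spanned by differences of two unit vectors. The same holds for faces of $Q_D$, which are sums of faces of the $u_iP_i$.

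We maintain faces $F_D$ of $Q_D$ and a set $S$ of slots. Initially $F_D=Q_D$ and $S$ contains all slots. Choose a vertex $(y_D)$ of

$$\Big\{y\in\prod_DF_D:\ \sum_Dy_{D,t}=x_t\text{ for all }t\in S\Big\}.$$

Shrink each $F_D$ to its smallest face containing $y_D$, and let $Z_D$ be its direction space. Say that $D$ is *free* at $t$ if some vector of $Z_D$ is nonzero at $t$. Then $D$ is free at no more than $2\dim Z_D$ slots.

Since $(y_D)$ is a vertex, the map from $\prod_DZ_D$ to $\mathbb R^S$ that adds the vectors and restricts the sum to $S$ is injective. Thus $\sum_D\dim Z_D\le|S|$.

Suppose that $S$ is nonempty and each of its slots has at least two free cohorts. Counting then forces $\sum_D\dim Z_D=|S|$, with no cohort free outside $S$. The map is then onto $\mathbb R^S$, although every vector in its image has coordinate sum zero. This is a contradiction.

Some $t\in S$ therefore has at most one free cohort. Remove $t$ from $S$ and repeat. From then on, only that cohort's consumption in slot $t$ can change, and it stays in $[0,U_c]$. When $S$ is empty, any vertices of the $F_D$ satisfy the claim. ∎

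To choose $w$, let $H(e)=\sum_iu_iJ_i(e_i;0)$. For $\Lambda>0$, consider

$$\min_e\ \Big\{H(e)+\Lambda\,\mathbb E\sum_t(X_t(e)-x_t)^+\Big\} \tag{A4}$$

over feasible adapted schedules. The penalty is the maximum of $\mathbb E\sum_tw_t(X_t(e)-x_t)$ over adapted $w$ with values in $[0,\Lambda]$. The minimax theorem gives a minimizer $\hat e$ and such a $w$ with $\hat e_i\in P_i(w)$ for all $i$.

*Proof of Theorem 1.* Take $\Lambda=\varepsilon T$. We claim that $X(\hat e)=x$. Let $e^*$ be feasible schedules with aggregate $x$. Draw an arc $s\to t$ if some load $i$ has $\hat e_{i,s}>e^*_{i,s}$ and $\hat e_{i,t}<e^*_{i,t}$.

If $X(\hat e)\ne x$, some slot has an excess over $x$, since the totals agree. A slot with a deficit is reachable from it. Otherwise the reachable set would have positive total excess, and some load would consume more in this set under $\hat e$ than under $e^*$. That load would give an arc leaving the set.

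Move a small amount $\zeta$ of energy along each arc of a simple path from the excess to the deficit. This is feasible and lowers the penalty by $\varepsilon T\zeta$. Each of the at most $T-1$ moves raises $H$ by at most $T(\varepsilon/T)\zeta=\varepsilon\zeta$. This contradicts optimality and proves the claim.

Since $x$ is a cheapest profile under $\pi^*$, each $\hat e_i$ is a cheapest schedule under $\pi^*$. Hence $\hat e_i\in P_i(w+\pi^*)$, and so $x\in\sum_DQ_D(w+\pi^*)$. Moreover, $w_t+\pi^*_t\le\frac34\le1-\varepsilon$. Lemmas 6 and 5 now give (b) and (c). The call probability is $(T-1)\varepsilon/T$, and

$$0\le p_t-\pi^*_t=\frac{w_t+(1-\sigma_t)\pi^*_t}{\sigma_t}\le\frac{\varepsilon T+\varepsilon/2}{3/4}\le2\varepsilon T.$$

It remains to bound the running time. Problem (A4) is a linear program of polynomial size, and Lemma 6 takes $T$ rounds. A vertex in the variables $y$ is found by lexicographic minimization over the load schedules. The smallest face containing $y_D$ is represented by those inequalities of the $P_i$ that are tight in every representation of $y_D$. These inequalities, and the free slots, are found by linear programs. The rounds only turn inequalities into equalities or drop equations, so the size of the data does not grow. Lemmas 3 and 4 are explicit. ∎

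## Appendix B. Proof of Theorem 2

By Lemma 2 we may assume integer demands. Take $\Lambda=\frac12$ in (A4), so that $w_t\le1-\varepsilon$. Every feasible $e$ has $0\le H(e)\le\varepsilon TU$, and the direct-control policy has no penalty. Hence $\mathbb E\sum_t(X_t(\hat e)-x_t)^+\le2\varepsilon TU$. The two aggregates have equal totals in each scenario, so

$$\mathbb E\sum_t|X_t(\hat e)-x_t|\le4\varepsilon TU.$$

The aggregate of cohort $D$ under $\hat e$ lies in $Q_D(w)$, so it is the mean of a random vertex $v_D$. Draw these vertices independently of each other and of the scenario, and announce the corresponding tariff of Lemma 5.

Fix a scenario, and let $U_D$ be the total rate of cohort $D$ in it. The sum $\sum_Dv_{D,t}$ has mean $X_t(\hat e)$ and variance at most $\sum_DU_D^2/4\le UU_c/4$. Its mean absolute deviation is thus at most $\frac12\sqrt{UU_c}$.

The actual aggregate equals this sum unless a call occurs. A call has probability at most $\varepsilon$, and $|X_t-x_t|\le U$ always. Adding the three contributions gives the bound. ∎

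## Appendix C. Proof of Theorem 3

We begin with a lemma that is also used in Appendices D and E. It is a quantitative, many-load form of the interchange argument of Xu et al. (2016).

For a load with integer demand, let

$$\mu_{i,t}=V^{D_i}_t(d_{i,t})-V^{D_i}_t(d_{i,t}-1).$$

This is a threshold, except that it is $0$ for a finished load and $1$ for a load with no laxity. If $i$ is on and $j$ is off, then $\mu_{i,t}\ge\pi_t\ge\mu_{j,t}$. If the slot also has margin $\delta\le1$, then $\mu_{i,t}-\mu_{j,t}\ge\delta$.

**Lemma 7.** *Let $i$ be on and $j$ be off in slot $t$. Consider a set of loads, containing $i$ and $j$, that are all present from $t$ through a stopping time $\nu\ge t$. Let $z_s$ be adapted vectors indexed by these loads, with coordinate sum zero, such that $z_t=\mathbf 1_i-\mathbf 1_j$ and $e_{h,s}+z_{h,s-1}-z_{h,s}\in[0,1]$ for all $h$ and $t<s\le\nu$. Then*

$$\mu_{i,t}-\mu_{j,t}\le\tfrac12\,\mathbb E\big[\|z_\nu\|_1\,\big|\,\mathcal F_t\big]. \tag{C1}$$

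*Proof.* Put

$$\Psi_s=\sum_h\big[V^{D_h}_s(d_{h,s+1}+z_{h,s})-V^{D_h}_s(d_{h,s+1})\big].$$

Then $\Psi_t=\mu_{i,t}-\mu_{j,t}$. In (A1), the action $e_{h,s}$ is optimal for the demand $d_{h,s}$. The action $e_{h,s}+z_{h,s-1}-z_{h,s}$ is admissible for the demand $d_{h,s}+z_{h,s-1}$. The two sets of actions have the same sum, so their payments cancel. Thus $\Psi$ is a submartingale up to $\nu$.

All slopes of $V$ lie in $[0,1]$, so $\Psi_\nu\le\sum_hz_{h,\nu}^+=\frac12\|z_\nu\|_1$. Optional stopping gives (C1). ∎

Call a later slot a *reversal* if both loads are present, $i$ is off and $j$ is on. Keep $z$ unchanged until the first reversal, and set it to zero there. This gives

$$\mu_{i,t}-\mu_{j,t}\le\mathbb P\{\text{no reversal}\mid\mathcal F_t\}. \tag{C2}$$

*Proof that (a) implies (b).* Suppose that $i$ is on and $j$ is off, with $d_{j,t}\ge d_{i,t}$ and $\lambda_{j,t}\le\lambda_{i,t}$. After the slot, $j$ has strictly more demand and strictly less laxity than $i$.

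If $D_j\le D_i$, then $j$ is on more often than $i$ in their remaining common slots. If $D_j>D_i$, then $i$ is off more often than $j$ in those slots. A reversal is certain in both cases. By (C2), slot $t$ cannot have a positive margin.

*Proof that (b) implies (c).* We choose the weights backward in time using (A3), and normalize them at the end. Set $w_{T-1}=1$. At slot $t\le T-2$, let $C_t$ be the largest entry of the lists $M^D_{t+1}\oplus w_{t+1}$. All their entries are nonnegative. Set $w_t=C_t+1$.

For each pair $(k,\lambda)$, with $\lambda\ge1$, that is the demand and laxity of a load scheduled to be on, set $q_t(k-1,\lambda)=C_t+2$. Set the other call weights to zero.

A state with demand $k'\ge1$ and laxity $\lambda'\ge1$ has $N-k'=\lambda'-1$. By (4), the call $(k-1,\lambda)$ contributes to its threshold exactly when $k'\ge k$ and $\lambda'\le\lambda$. Its scaled threshold is at least $C_t+2$ if some chosen call contributes, and at most $C_t$ otherwise.

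By (b), no chosen call contributes to the threshold of a load scheduled to be off. Thus every action that is not forced is as scheduled, and all margins are positive. Recursion (A3) is positively homogeneous in $(w,q)$. We may therefore scale the weights down until the calls have total probability at most $\varepsilon$ and all $w_t\le1-\varepsilon$.

Finally, (c) implies (a) trivially. ∎

## Appendix D. Proof of Theorem 4

Let $G$ be the event that all slots have margin $\delta$. Introduce a fictitious load $0$ with window $I$ and demand $k$, which also follows (3). Fix a load $i$ that is present throughout $I$. Let $Y_{0i}$ count the slots of $I$ in which $0$ is on and $i$ is off, and let $Y_{i0}$ count those in which the opposite holds. We show that

$$\mathbb E\big[\min(Y_{0i},Y_{i0})\,\mathbf 1_G\big]\le9\sqrt{\tau L\ln(1/\delta)}. \tag{D1}$$

If the two loads never differ in $I$, the minimum is zero. Otherwise, condition on a history in which they first differ in slot $t$, and in which that slot has margin $\delta$. Let $Y$ be the number of reversals. Then $\min(Y_{0i},Y_{i0})\le Y$, and (C2) gives $\mathbb P\{Y=0\mid\mathcal F_t\}\ge\delta$.

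We prove that $Y$ is concentrated by a coupling argument in the style of Marton (1996). Reveal the rest of $I$ in at most $\lceil L/\tau\rceil\le2L/\tau$ blocks of at most $\tau$ slots. Consider two histories that agree before some block and are arbitrary within it.

Their continuations can be coupled so that, in each further stretch of $\tau$ slots, they meet with probability at least $\frac12$ and then stay together. The number $R$ of slots in which the two copies of $\theta$ differ therefore has mean at most $\tau+2\tau=3\tau$.

By the Markov property, $\rho^D_s$ is a function of $s$ and $\theta_s$. Compare the two copies of one load. In a slot where $\theta$ differs, the distance between their remaining demands grows by at most one. In a slot where $\theta$ agrees, (3) shows that the distance falls by one if the actions differ and is unchanged otherwise.

The actions of each load thus differ in at most $R$ slots where $\theta$ agrees. Hence the two values of $Y$ differ by at most $3R$, and their conditional means differ by at most $9\tau$.

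Each increment of the Doob martingale of $Y$ therefore lies in an interval of length $9\tau$. The Azuma–Hoeffding inequality gives

$$\delta\le\mathbb P\{Y=0\mid\mathcal F_t\}\le\exp\left(-\frac{2\,\mathbb E[Y\mid\mathcal F_t]^2}{(2L/\tau)(9\tau)^2}\right).$$

Thus $\mathbb E[Y\mid\mathcal F_t]\le9\sqrt{\tau L\ln(1/\delta)}$, which proves (D1).

If load $i$ is on in at least $k$ slots of $I$, then $Y_{i0}\ge Y_{0i}$. Averaging $X_t$ over the $k$ slots in which load $0$ is on gives

$$\max_{t\in I}X_t\ge U_k(I)-\frac1k\sum_iu_i\min(Y_{0i},Y_{i0}),$$

where the sum is over the loads present throughout $I$. Take expectations on $G$, and use (D1) together with $\mathbb E[U_k(I)\mathbf 1_G]\ge\mathbb E\,U_k(I)-\varepsilon U$. ∎

## Appendix E. Proof of Theorem 5

We first show that the loads stay close together: almost surely,

$$|d_{i,t}-d_{j,t}|\le n-1\qquad\text{for all }i,j\text{ and }t\le L. \tag{E1}$$

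The difference $d_{j,t}-d_{i,t}$ grows only in a slot where $i$ is on and $j$ is off. If $j$ is finished, the difference is not positive. Otherwise, (3) gives $\mu_{i,t}\ge\pi_t>\mu_{j,t}$, so by (C2) a reversal is not certain. Load $j$ stays at most $n-1$ slots longer than load $i$, so a difference of $n$ or more after the slot would make a reversal certain. This proves (E1).

Call a slot $t<L$ *active* if some load is on, and *mixed* if in addition some load is off. The load that departs first ensures at least $d$ active slots. Group the first $K\lfloor d/K\rfloor$ of them into consecutive blocks of $K$.

Suppose that the first slot $t$ of a block is mixed and has margin $\delta$. We show that, given $\mathcal F_t$, the block contains a slot with all loads on with probability at least $\delta/2$.

Start $z$ in Lemma 7 from a load that is on and a load that is off. Stop at the first slot with all loads on, or at the end of the block. In between, update $z$ as follows while it is nonzero.

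Let $B$ be the set of loads whose coordinates lie above the largest gap in the sorted vector $z$. Since the coordinates sum to zero, this gap is at least $\|z\|_\infty/n\ge\|z\|_2/n^{3/2}$. Wait for a slot in which some $j\in B$ is off and some $i\notin B$ is on. In that slot, replace $z_i$ and $z_j$ by their average, and then recompute $B$.

This move is allowed in Lemma 7, because $0\le(z_j-z_i)/2\le1$. It does not increase $\|z\|_1$. It lowers $\|z\|_2^2$ by $(z_j-z_i)^2/2$, and so multiplies it by at most $1-1/(2n^3)$.

To bound the waiting time, consider

$$\sum_{j\in B,\ i\notin B}(d_{i,s}-d_{j,s}).$$

In a mixed slot without a move, no term of this sum decreases and at least one increases by one. Slots with all loads off leave it unchanged. By (E1), the sum stays in an interval of length $(n-1)n^2/2$. A move therefore occurs within at most $(n-1)n^2/2+1\le n^3/2$ mixed slots.

If all active slots of the block are mixed, our choice of $K$ ensures that either $z$ reaches zero or at least $4n^3\ln(n/\delta)$ moves occur. In both cases $\|z_\nu\|_2^2\le2(\delta/n)^2$, and so $\frac12\|z_\nu\|_1\le\delta/\sqrt{2n}\le\delta/2$. In every case, $\frac12\|z_\nu\|_1\le1$. Inequality (C1) now gives

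$$\delta\le\mathbb P\{\text{the block has a slot with all loads on}\mid\mathcal F_t\}+\delta/2.$$

Given the earlier blocks, each block thus consists of mixed slots with margin $\delta$ with probability at most $1-\delta/2$. Multiplying over the $\lfloor d/K\rfloor$ blocks proves the theorem. ∎
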